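\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\T}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\HR}{HR}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\coker}{coker}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{corol}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}[defn]{Example}

\title{On the minimal ranks of real tensors and an asymptotic Hurwitz--Radon theorem for matrices of bounded corank}
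\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimal ranks of a real $n \times n \times d$ tensor are all at least $n-c$ when every nontrivial linear combination of its $d$ slices has corank at most $c$. For $c=0$, the largest possible $d$ is the Hurwitz--Radon number, which is about $2v$ if $n = 2^v q$ with $q$ odd. In this paper, we find the leading term for every fixed $c$, when $v$ is large and $q$ is sufficiently large in terms of $v$: it is $2v(\lfloor c/2 \rfloor + 1)$. Thus, allowing the rank to drop by two asymptotically doubles the Hurwitz--Radon number. We give the corresponding formula for rectangular slices of bounded corank. Its upper bound holds for all sizes, up to an additive constant. The matching tensors are not explicit, and their existence rests on the nilpotence theorem of stable homotopy theory. Then, we show that, once $d$ exceeds a constant depending on the corank, the same threshold decides whether the tensors having no best approximate block-term decomposition with $d$ blocks of rank $n-c-1$ form a set of positive volume.
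\end{abstract}

\section{Introduction}
\label{sec:intro}

A real $m \times n \times d$ tensor $T$ with slices $A_1,\ldots,A_d$ defines a linear family of matrices
\begin{equation*}
 T(x) \triangleq x_1 A_1 + \dots + x_d A_d, \qquad x \in \R^d.
\end{equation*}
Its \emph{minimal ranks}, introduced by Goulart and Comon \cite{GC}, are the lowest ranks that its slices can be given by a change of basis of $\R^d$. They are also the lowest block ranks in a block-term decomposition (BTD) \cite{DL} of $T$ into $d$ matrix-vector products with linearly independent vectors.

Over $\R$, the minimal ranks can exceed their generic complex value on an open set. For even $n$, this happens for the $n \times n$ pencils ($d=2$) having no real eigenvalue. The main theorem of \cite{GC} states that none of these pencils has a best approximation by two blocks of rank $n-1$. Over $\C$, best approximations exist almost always \cite{QML}. The analysis of \cite{GC} relies on the Kronecker canonical form, and the case $d>2$ is left open there. One would like to know how high the minimal ranks of a real tensor with many slices can be, and when the BTD is ill-posed for that reason.

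The first question is a classical one. Let $\delta(m,n,r)$ be the largest $d$ for which some real $m \times n \times d$ tensor has all its minimal ranks at least $r$. This is the largest dimension of a linear space of real $m \times n$ matrices whose nonzero elements all have rank at least $r$. Let $\nu(n)$ be the exponent of $2$ in $n$, and write $\nu(n) = 4i+j$ with $0 \le j \le 3$. Adams, Lax and Phillips \cite{ALP} proved that
\begin{equation*}
 \delta(n,n,n) = \HR(n) \triangleq 8i + 2^j.
\end{equation*}
This Hurwitz--Radon number lies between $2\nu(n)$ and $2\nu(n)+2$. For even $n$, Causin \cite{Causin} showed that $\delta(n,n,n-1) \le 2\nu(n)+2$, so that little is gained by letting the rank drop by one. For spaces of \emph{constant} rank $n-1$ or $n-2$, Lam and Yiu \cite{LamYiu} found that, some small values aside, the answer is the largest Hurwitz--Radon number of a neighbouring size. For higher coranks, there are bounds coming from Stiefel--Whitney classes and from the parity of the degree of determinantal varieties \cite{Meshulam,Rees,FFL}. The case of full column rank is that of nonsingular bilinear maps, which govern the typical ranks of certain tensor formats \cite{SMS,BER}.

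These results could suggest that a bounded drop in rank only adds a bounded amount to the Hurwitz--Radon number. We will show that it multiplies that number. Specifically, we prove the following.
\begin{enumerate}
 \item Fix $c \ge 0$ and $\epsilon>0$. If $v$ is large enough, and the odd number $q$ is large enough in terms of $v$, then $n = 2^v q$ satisfies
 \begin{equation}
 \label{intro-square}
  (1-\epsilon)\, 2v \left( \lfloor c/2 \rfloor + 1 \right) \ \le \ \delta(n,n,n-c) \ \le \ 2v \left( \lfloor c/2 \rfloor + 1 \right) + C,
 \end{equation}
 where $C$ depends only on $c$. Theorem~\ref{theo:main} gives the corresponding statement for $\delta(m,n,r)$ with $m-r$ and $n-r$ fixed.
 \item Let $1 \le s < n \le m$ and $d \ge (m-s)(n-s)+2$. Up to a null set, the tensors having no best approximate BTD with $d$ blocks of rank at most $s$ are those whose minimal ranks all exceed $s$. They form a set of positive volume if and only if $d \le \delta(m,n,s+1)$.
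\end{enumerate}
The main contribution is the lower bound in \eqref{intro-square} for $c \ge 2$. To our knowledge, no earlier construction with fixed corank exceeds the Hurwitz--Radon numbers of the neighbouring sizes by an unbounded amount. The lower bound has a limitation: we do not estimate how large $v$ and $q$ must be. In particular, it says nothing when $n$ is a power of two. The upper bound does not require $q$ to be large.

Several ideas used below are due to others. We pass from continuous families of matrices to linear ones by a variant of the linearization in Atiyah and Bott's proof of periodicity \cite{AB64}. Toda \cite{Toda} built the Bott generators from the suspension of $\CP^\infty$, and Segal \cite{SegalCP} and Snaith \cite{Snaith} showed how $K$-theory arises from stable maps into $\CP^\infty$. We need a quantitative statement of this kind, Proposition~\ref{prop:bott}. It is deduced from the nilpotence theorem \cite{DHS}, which Burklund \cite{Burklund} has used in a similar spirit to bound the torsion in the stable stems. The upper bound applies the standard method of Euler classes in $K$-theory, on an isotropic Grassmannian.

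\section{Minimal ranks of real tensors}
\label{sec:ranks}

Identity matrices are denoted by $E$. We write $K$ for complex topological $K$-theory, $\xi$ for the tautological real line bundle over $\RP^D$, and $\zeta$ for its complexification. By \cite{Adams},
\begin{equation}
\label{KRP}
 K(\RP^D) = \mathbb{Z} \oplus \mathbb{Z}/2^{\lfloor D/2 \rfloor},
\end{equation}
where the second summand is generated by $\zeta-1$, and $(\zeta-1)^2 = -2(\zeta-1)$.

\subsection{Definition and basic results}

Let $\cB_{s_1,\ldots,s_d}$ be the set of tensors $T \in \R^{m \times n \times d}$ for which some basis $x^{(1)},\ldots,x^{(d)}$ of $\R^d$ satisfies $\rank T(x^{(k)}) \le s_k$ for all $k$. Equivalently, $T = \sum_k B_k \otimes w_k$ with $\rank B_k \le s_k$ and linearly independent vectors $w_k$. Among the nonincreasing tuples such that $T \in \cB_{s_1,\ldots,s_d}$, there is a componentwise least one, the tuple $\rho(T)$ of minimal ranks \cite{GC}. Its last component is $\min_{x \ne 0} \rank T(x)$.

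\begin{defn}
For $1 \le r \le \min\{m,n\}$, let
\begin{equation*}
 \cC_r \triangleq \{ T \in \R^{m \times n \times d} \ | \ \rank T(x) \ge r \text{ for all } x \ne 0 \}.
\end{equation*}
The largest $d$ for which $\cC_r$ is nonempty is denoted by $\delta(m,n,r)$.
\end{defn}

The set $\cC_r$ is open, because the unit sphere is compact and the rank is lower semicontinuous. As slices can be discarded, $\cC_r$ is nonempty exactly when $d \le \delta(m,n,r)$. Clearly, $\delta(m,n,r) \le mn$. Appending a zero row preserves the rank, and deleting a row lowers it by at most one. Hence:

\begin{lem}
\label{lem:resize}
We have $\delta(m+1,n,r) \ge \delta(m,n,r)$ and, for $r \ge 2$, $\delta(m-1,n,r-1) \ge \delta(m,n,r)$. The same holds for columns.
\end{lem}

\begin{exmp}
\label{ex:clifford}
Let $H(x)$ be the sum of the exterior product by $x$ and the contraction with $x$, acting on the exterior algebra of $\R^d$. It is a $2^d \times 2^d$ matrix, linear in $x$, and $H(x)^2 = \|x\|^2 E$. Taking a direct sum with $H$ shows that
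\begin{equation*}
 \delta(m,n,r) \ge d \quad \text{implies} \quad \delta(m+2^d,\,n+2^d,\,r+2^d) \ge d.
\end{equation*}
\end{exmp}

We now introduce the quantity which will govern $\delta$. Fix integers $a \ge b \ge 0$, to be thought of as $m-r$ and $n-r$. Define
\begin{equation}
\label{Lambda}
 w_j \triangleq 1 + \left\lfloor \tfrac12 \min\{ j,\, b,\, a+b-j \} \right\rfloor, \qquad
 \Lambda(r) \triangleq 2 \max_{0 \le j \le a+b} w_j \, \nu(r+j),
\end{equation}
with the convention that $w_j = 0$ for $j<0$ and for $j>a+b$.

\subsection{From continuous families to tensors}

A map $F : S^{d-1} \to \R^{m \times n}$ is \emph{odd} if $F(-x) = -F(x)$. A continuous odd map is the same as a vector bundle map from $\R^n$ to $m\xi$, or from $n\xi$ to $\R^m$, over $\RP^{d-1}$. Every tensor gives such a map. In general, an odd map cannot be replaced by a tensor of the same size and smallest rank \cite{GitlerLam}. This becomes possible once the matrices are enlarged.

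\begin{lem}
\label{lem:linearize}
Suppose that a continuous odd map $F : S^{d-1} \to \R^{m \times n}$ has rank at least $r$ everywhere. Then $\delta(m+L,n+L,r+L) \ge d$ for every sufficiently large multiple $L$ of $2^d$.
\end{lem}

\begin{proof}
The rank condition is open. Approximating $F$ by a polynomial and taking its odd part, we may assume that $F$ is a polynomial whose monomials all have odd degree.

Let $e_0$ be the unit of the exterior algebra, and let $e_1,\ldots,e_d$ be its generators. On the sphere, $H(x)^{-1} = H(x)$, so $e_0^\T H(x)^{-1} e_i = x_i$. A monomial of degree $2l+1 \ge 3$ can therefore be written as
\begin{equation*}
 x_{i_0} x_{i_1} \cdots x_{i_{2l}}
 = \left( x_{i_0} e_0^\T \right) H^{-1} N_1 H^{-1} \cdots N_{l-1} H^{-1} \left( x_{i_{2l}} e_{i_{2l-1}} \right),
 \qquad N_j \triangleq x_{i_{2j}} \, e_{i_{2j-1}} e_0^\T .
\end{equation*}
The product $H^{-1} N_1 \cdots N_{l-1} H^{-1}$ is the upper right block of the inverse of the block bidiagonal matrix with diagonal blocks $H$ and superdiagonal blocks $-N_j$. Take the direct sum of these bidiagonal matrices, over all nonlinear monomials of all entries of $F$. This gives, on the sphere,
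\begin{equation*}
 F(x) = F_1(x) + U(x) \, \Delta(x)^{-1} V(x),
\end{equation*}
where $F_1$, $U$, $V$ and $\Delta$ are linear in $x$, and $\Delta(x)$ is nonsingular of order $L$, a multiple of $2^d$. By the Schur complement formula,
\begin{equation*}
 \rank \begin{pmatrix} F_1(x) & -U(x) \\ V(x) & \Delta(x) \end{pmatrix} = L + \rank F(x) \ge L + r.
\end{equation*}
Example~\ref{ex:clifford} then gives all larger multiples of $2^d$.
\end{proof}

\subsection{An upper bound on the number of slices}

We first treat odd $b$. The idea is to regard a real kernel of dimension $2k$ as containing a complex isotropic subspace of dimension $k$.

\begin{lem}
\label{lem:odd}
Let $a \ge b = 2k-1 \ge 1$. There is a nonzero rational number $\gamma$, depending only on $a$ and $b$, such that for all $r \ge 1$
\begin{equation*}
 \delta(r+a,r+b,r) \le 2\,\nu\big( \gamma \, \Pi(r) \big), \qquad \text{where} \quad
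 \Pi(r) \triangleq \prod_{i=0}^{k-1} \prod_{l=0}^{a+1} (r+2i+l).
\end{equation*}
\end{lem}

\begin{proof}
Put $m = r+a$, $n = r+b \ge 2k$ and $D = d-1$, and let $T \in \cC_r$. Let $\Omega$ be the compact complex manifold of $k$-dimensional subspaces of $\C^n$ which are isotropic for the form $\sum z_i^2$. Denote its tautological bundle by $S$. An isotropic subspace meets its conjugate only in $0$. So a real matrix which vanishes on it has a kernel of dimension at least $2k$. Since $\dim \ker T(x) \le 2k-1$ for $x \neq 0$, the tensor $T$ defines a nowhere vanishing section of $\Hom(S, m\zeta)$ over $\RP^D \times \Omega$.

Write $\lambda_t(V) \triangleq \sum_i t^i [\wedge^i V]$. The Koszul complex of this section is exact, and thus $\lambda_{-1}(S \otimes \zeta)^m = 0$. Expanding with $\zeta^2=1$, we obtain
\begin{equation*}
 \alpha + \alpha' \zeta = 0, \qquad \text{where } \alpha,\alpha' \in K(\Omega) \text{ and } \alpha - \alpha' = \lambda_1(S)^m .
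\end{equation*}
Multiply by $(\det S^*)^{a+2}$ and push forward along $\Omega$. On $K(\Omega)$, this push-forward is the holomorphic Euler characteristic $\chi$. We get integers $A, A'$ with $A + A'\zeta = 0$ in $K(\RP^D)$. By \eqref{KRP}, $A = -A'$ and $2^{\lfloor D/2 \rfloor}$ divides $A'$. Hence $2^{\lfloor D/2 \rfloor + 1}$ divides
\begin{equation}
\label{chi}
 A - A' = \chi\big( \Omega, \ \lambda_1(S)^m (\det S^*)^{a+2} \big) = \gamma \, \Pi(r).
\end{equation}
The last equality is computed in Appendix~\ref{sec:chi}. Since $d \le 2\lfloor D/2 \rfloor + 2$, the result follows.
\end{proof}

\begin{prop}
\label{prop:upper}
For all $a \ge b \ge 0$, there is a constant $C$ such that $\delta(r+a,r+b,r) \le \Lambda(r) + C$ for all $r \ge 1$.
\end{prop}

\begin{proof}
We may assume that $r \ge 3$. Among the integers $r-2, \ldots, r+a+b+2$, let $r+j$ have the largest valuation. The valuation of any other one is at most that of its difference with $r+j$, and so is bounded in terms of $a$ and $b$. When Lemma~\ref{lem:odd} is applied with factors in this range, only the exponent of $r+j$ matters. It suffices to make this exponent at most $w_j$.

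If $b = 2k-1$, the exponent of $r+j$ in $\Pi(r)$ is the number of $i \in \{0,\ldots,k-1\}$ satisfying $2i \le j$ and $2(k-1-i) \le a+b-j$. This number is at most $w_j$.

If $b$ is even, we use Lemma~\ref{lem:resize} to reduce to the odd case in one of two ways.
\begin{enumerate}[(i)]
 \item If $j \le b$, append a zero row and a zero column. This replaces $(r,a,b)$ by $(r,a+1,b+1)$. The exponent of $r+j$ is zero for $j<0$, and is otherwise at most $1+\lfloor j/2 \rfloor = w_j$.
 \item If $j > b$, delete a row and a column. This replaces $(r,a,b)$ by $(r-2,a+1,b+1)$. The exponent of $r+j$ is zero for $j>a+b$, and is otherwise at most $1 + \lfloor \frac12 \min\{b+1,a+b-j\} \rfloor$. This equals $w_j$ because $b$ is even. \qedhere
\end{enumerate}
\end{proof}

\section{Tensors with many slices and high minimal ranks}
\label{sec:construction}

We now show that Proposition~\ref{prop:upper} is asymptotically sharp. In view of Lemma~\ref{lem:linearize}, we look for vector bundle maps with small kernels.

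\begin{defn}
Let $Y$ be a finite connected complex. A class $u \in \widetilde{K}(Y)$ has \emph{corank at most $c$} if $u = [V] - N$, for a complex bundle $V$ of rank $N$ which admits a bundle map $V \to \C^N$ whose kernels all have dimension at most $c$.
\end{defn}

The plan is the following. We exhibit highly connected spaces carrying a class of corank one. A stable map from $Y$ into such a space can be represented by configurations of few points, and each point contributes at most one to the corank. It then remains to find suitable stable maps from $\RP^D$.

\subsection{Classes of small corank}

Let $X \triangleq \CP^\infty$, with tautological line bundle $L$. Viewing $X$ as the projective space of $\C[t]$, the multiplication of polynomials makes it a commutative monoid. Its product $\mu$ satisfies $\mu^* L = L \times L$. Let $\tau \in \widetilde{K}(S^2)$ be the restriction of $L-1$ to $S^2 = \CP^1$, and let $X_+$ denote $X$ with a disjoint base point. For $l \ge 0$, define
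\begin{equation*}
 Z_l \triangleq S^2 \wedge X_+ \wedge X^{\wedge l}, \qquad
 u_l \triangleq \tau \times L \times (L-1)^{\times l} \in \widetilde{K}(Z_l).
\end{equation*}
Apart from the base point, all cells of $Z_l$ have dimension at least $2l+2$. If $p$ is a continuous family of orthogonal projections, we write $[p]$ for the class of its image bundle.

\begin{lem}
\label{lem:corank-one}
On every finite pointed subcomplex of $Z_l$, one can write $u_l = [p]-[p_0]$, where $p_0$ is the value of $p$ at the base point, and the images of $p(z)$ and $p_0$ meet in codimension at most one for every $z$.
\end{lem}

\begin{proof}
Take first $l=0$, and let $\pi_\ell$ denote the orthogonal projection onto a line $\ell$. Let $\sigma_0$ be the base point of $\CP^1$. For $\sigma \in \CP^1$ and $\ell \in \CP^{N-1}$, put
\begin{equation*}
 p(\sigma,\ell) \triangleq (E - \pi_\ell) \otimes \pi_{\sigma_0} + \pi_\ell \otimes \pi_\sigma .
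\end{equation*}
This equals $p_0 = E \otimes \pi_{\sigma_0}$ when $\sigma = \sigma_0$, and $[p]-[p_0] = u_0$. Both images contain $\ell^\perp \otimes \sigma_0$.

For general $l$, it suffices to find a pointed map $Z_l \to Z_0$ which pulls $u_0$ back to $u_l$. Let $\mathrm{pr} : X \times X \to X$ be the first projection. In the group of homotopy classes of maps $S^2 \wedge (X \times X)_+ \to S^2 \wedge X_+$, form the difference of the suspensions of $\mu$ and $\mathrm{pr}$. It is trivial on $S^2 \wedge (X \times *)_+$, so it factors through a map $h : Z_1 \to Z_0$. The difference pulls $u_0$ back to $\tau \times L \times (L-1)$. The quotient map onto $Z_1$ is injective in $K$-theory, whence $h^* u_0 = u_1$. Smashing $h$ with copies of $X$ gives maps $Z_l \to Z_{l-1} \to \dots \to Z_0$, whose composite is as required.
\end{proof}

For a connected pointed complex $Z$, let $C(Z)$ be the space of finite sets $\{(e_i,z_i)\}$, where the $e_i$ are orthonormal vectors of $\R^\infty$ and the \emph{labels} $z_i$ lie in $Z$. A pair is deleted when its label is the base point. Let $C_c(Z)$ consist of the sets having at most $c$ pairs.

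A pointed map $\phi : Y \to C(Z)$ from a finite complex involves only vectors of some $\R^{2J}$. It defines a stable map $\tilde\phi : Y \wedge S^{2J} \to Z \wedge S^{2J}$ by
\begin{equation*}
 \tilde\phi(y,\omega) \triangleq z_i(y) \wedge \theta\big(\omega - e_i(y)\big) \quad \text{if } \|\omega - e_i(y)\| < 1/2,
\end{equation*}
all other points being sent to the base point. Here $\theta : S^{2J} \to S^{2J}$ is the degree one map which collapses the complement of the ball of radius $1/2$. The approximation theorem of May and Segal \cite{May,SegalConf} states that $C(Z)$ is weakly equivalent to $\Omega^\infty \Sigma^\infty Z$. Thus \emph{every stable map from $Y$ to $Z$ is of the form $\tilde\phi$}. The theorem is usually stated with distinct points in place of orthonormal vectors. The two versions agree, since both parameter spaces are contractible with free actions of the symmetric groups \cite{CMT}.

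The next lemma is the familiar description of a transfer as a direct sum.

\begin{lem}
\label{lem:sum}
Let $Y$ and $Z$ be finite pointed complexes, with $Z$ connected, and let $\phi : Y \to C(Z)$ be a pointed map. Let $u = [p]-[p_0] \in \widetilde{K}(Z)$, where $p_0$ is the value of $p$ at the base point. Then $\tilde\phi^* u = [P]-[P_0]$, where
\begin{equation*}
 P_0 \triangleq p_0 \otimes E_{2J}, \qquad
 P(y) \triangleq P_0 + \sum_i \big( p(z_i(y)) - p_0 \big) \otimes e_i(y) e_i(y)^\T .
\end{equation*}
\end{lem}

\begin{proof}
Since the $e_i$ are orthonormal, $P(y)$ is a projection. It is continuous in $y$, because a term vanishes when its label reaches the base point. Write $\phi^\oplus u \triangleq [P]-[P_0]$. Homotopies and block sums of $p$ induce homotopies and block sums of $P$, and a constant $p$ gives a constant $P$. So $\phi^\oplus$ is a homomorphism $\widetilde{K}(Z) \to \widetilde{K}(Y)$. It is natural in $Y$ and $Z$, and depends only on the homotopy class of $\phi$. If $\phi$ takes values in $C_1(Z) = S^\infty_+ \wedge Z \simeq Z$, then $\phi^\oplus$ is the ordinary pull-back.

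Put $S = S^{2J}$, and define $\psi : Y \wedge S \to C(Z \wedge S)$ by $\psi(y,\omega) = \{ (e_i, z_i \wedge \omega) \}$. We claim that
\begin{equation}
\label{product}
 \psi^\oplus(u \times u') = \phi^\oplus u \times u' \qquad \text{for all } u' \in \widetilde{K}(S).
\end{equation}
It suffices to check this with $S_+$ in place of $S$, and with $u' = [B]$ for a family $B$ of projections on $S$. Then $u \times u'$ is represented by $p \otimes B + p_0 \otimes (E-B)$. Applied to this family, the construction yields $P \otimes B + P_0 \otimes (E-B)$, which proves the claim.

Now deform the labels $z_i \wedge \omega$ into $z_i \wedge \theta(\omega - e_i)$, using translations and a homotopy from the identity to $\theta$. The balls of radius $1/2$ around the $e_i$ are disjoint. Hence the deformed map takes values in $C_1(Z \wedge S)$, where it corresponds to $\tilde\phi$. Therefore $\psi^\oplus = \tilde\phi^*$, and the lemma follows on taking for $u'$ the Bott class in \eqref{product}.
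\end{proof}

\begin{prop}
\label{prop:corank}
Let $Y$ be a finite connected complex of dimension less than $(c+1)(2l+2)$. For every stable map $f$ from $Y$ to $Z_l$, the class $f^* u_l$ has corank at most $c$.
\end{prop}

\begin{proof}
The map $f$ factors through a finite subcomplex $Z$ of $Z_l$, and equals $\tilde\phi$ for some $\phi : Y \to C(Z)$. The space $C_j(Z)$ is obtained from $C_{j-1}(Z)$ by attaching a bundle of copies of $Z^j$, along the points having some coordinate at the base point. The remaining cells of $Z^j$ have dimension at least $j(2l+2)$. So the pair $(C(Z),C_c(Z))$ is $\big((c+1)(2l+2)-1\big)$-connected, and we may assume that $\phi$ takes values in $C_c(Z)$.

Apply Lemma~\ref{lem:sum} to the projections of Lemma~\ref{lem:corank-one}. The projection $P(y)$ differs from $P_0$ on at most $c$ orthogonal summands, and on each of them the two images meet in codimension at most one. Hence $P_0$ maps the image of $P(y)$ to the image of $P_0$ with a kernel of dimension at most $c$.
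\end{proof}

\subsection{Stable maps from real projective spaces}

The classifying map of $\zeta$ supplies any number of factors $X$ of $Z_l$, and each of them multiplies the resulting class by $-2$. The difficulty lies in the factor $S^2$. We show that it can be supplied at the cost of a factor $2^{o(D)}$.

Let $MU$ be the complex cobordism spectrum, and let $I$ be the fibre of its unit. A map into a spectrum $W$ has \emph{Adams--Novikov filtration at least $s$} if it lifts to $I^{\wedge s} \wedge W$. This holds for any composite of $s$ maps which become null after smashing with $MU$. We use the following form of the nilpotence theorem of Devinatz, Hopkins and Smith \cite{DHS}. It is due to Hopkins and Smith; see \cite{Mathew} for a proof, and also \cite[Appendix~B]{BHS}.

\begin{theo}[Sublinear vanishing curve]
\label{theo:vanishing}
For every $\eta>0$, there is $D_0$ with the following property. If $D \ge D_0$ and $W$ is any connective $2$-local spectrum, then every element of $\pi_D W$ of Adams--Novikov filtration at least $\eta D$ is zero.
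\end{theo}

By Spanier--Whitehead duality, the same holds for maps into $W$ from a finite complex of dimension at most $D$.

\begin{prop}
\label{prop:bott}
Let $\epsilon>0$. For every sufficiently large $D$, there are an integer $0 \le j \le \epsilon D$ and a stable map $g$ from $\RP^D$ to $Z_0$ such that $g^* u_0 = 2^j(\zeta-1)$.
\end{prop}

\begin{proof}
By restriction, it suffices to treat even $D$. The reduced homology of $\RP^D$ is then a finite $2$-group, so we may localize all spectra at $2$.

Let $R \triangleq \Sigma^\infty X_+$, which is a commutative ring spectrum. Let $\iota \in R^0(X)$ be the class of the identity map, and put $y \triangleq \iota - 1 \in \widetilde{R}^0(X)$. Let $\beta \in \pi_2 R$ be the restriction of $y$ to $\CP^1$. The pull-back $y_\zeta$ of $y$ to $\RP^D$ satisfies $y_\zeta^2 = -2y_\zeta$, because $\zeta \otimes \zeta$ is trivial.

We have $\Sigma^2 R = \Sigma^\infty Z_0$. Multiplication by $\beta$ pulls the class $L \in K^0(R)$ back to $u_0$, while $y_\zeta$ pulls it back to $\zeta-1$. It is therefore enough to prove that $2^j y_\zeta$ is divisible by $\beta$. Equivalently, its image in the cohomology theory of the cofibre $R/\beta$ must vanish.

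Fix $M = 2^e$ such that $2(e+1)/M < \epsilon$, and put $z \triangleq 2^{2e} y^2$. Let $\bar z : \Sigma^\infty X \to R/\beta^2$ be the reduction of $z$. We proceed in four steps.

\begin{enumerate}
\item \emph{On $\CP^M$, the map $\bar z$ becomes null in $MU \wedge R/\beta^2$.}
Let $t$ be the complex orientation, and let $G$ be the formal group law of $MU$. The image of $\iota$ in $(MU \wedge R)^0(X)$ is a power series $B(t) = 1 + \sum_{i \ge 1} \beta_i t^i$ with $\beta_1 = \beta$. The identity $\mu^* \iota = \iota \times \iota$ gives the relation $B(G(t,t')) = B(t)B(t')$ of \cite{RW}. Differentiating with respect to $t'$ at $0$, we find
\begin{equation*}
 B'(t) \, \partial_2 G(t,0) = \beta \, B(t).
\end{equation*}
As $\partial_2 G(t,0)$ is a unit, $\beta$ divides $i\beta_i$ for every $i \ge 1$. Hence $\beta$ divides $2^e \beta_i$ for $1 \le i \le M$. So the image of $z$ in $(MU \wedge R)^0(\CP^M)$ is divisible by $\beta^2$.

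\item \emph{On the $2Ms$-skeleton of $X^{\wedge 2s}$, the map $\bar z^{\wedge 2s}$ has filtration at least $s$.}
By step 1, $\bar z$ extends to a map of two-stage filtered spectra
\begin{equation*}
 \big( \Sigma^\infty X \leftarrow \Sigma^\infty \CP^M \big) \longrightarrow \big( R/\beta^2 \leftarrow I \wedge R/\beta^2 \big).
\end{equation*}
Take its $2s$-th smash power, with the product filtrations. Stage $s$ of the source is the subcomplex of $X^{\wedge 2s}$ where at least $s$ coordinates lie in $\CP^M$. It contains the $2Ms$-skeleton, since any other cell has at least $s+1$ factors of dimension greater than $2M$.

Let $W_0 \leftarrow W_1 \leftarrow \cdots$ be the stages of the target. It remains to see that each $W_{i+1} \to W_i$ becomes null after smashing with $MU$. This is the usual multiplicativity of Adams resolutions. Indeed, smashing with $MU$ turns $I \wedge R/\beta^2 \to R/\beta^2$ into a null map of $MU$-modules. So the two-stage filtration splits as the sum of $(0 \leftarrow MU \wedge I \wedge R/\beta^2)$ and $(MU \wedge R/\beta^2 \leftarrow 0)$. Its power over $MU$ is a sum of products of these two objects. A product involving the first object has null structure maps, because the structure map of that object is null as a map of filtered modules. In the one remaining product, all positive stages are zero.

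\item \emph{The multiplication $R^{\wedge 2s} \to R \to R/\beta$ extends over $(R/\beta^2)^{\wedge 2s}$.}
Multiplication by $\beta$ on $R/\beta$ vanishes when preceded by $R \to R/\beta$. It also vanishes when followed by the boundary map $R/\beta \to \Sigma^3 R$. Its square is therefore null as a map of $R$-modules. The cofibre of this square is $R/\beta^2 \wedge_R R/\beta$, which consequently retracts onto $R/\beta$. Applying this retraction $2s$ times gives the extension.

\item \emph{Conclusion.}
Take $s = \lceil D/(2M) \rceil$, and let $z_\zeta$ be the pull-back of $z$ to $\RP^D$. By step 3, the reduction of $z_\zeta^{2s}$ modulo $\beta$ is a composite
\begin{equation*}
 \Sigma^\infty \RP^D \longrightarrow \Sigma^\infty X^{\wedge 2s} \xrightarrow{\ \bar z^{\wedge 2s}\ } (R/\beta^2)^{\wedge 2s} \longrightarrow R/\beta .
\end{equation*}
By cellular approximation and step 2, it has filtration at least $D/(2M)$. Since $M$ is fixed and $R/\beta$ is connective, Theorem~\ref{theo:vanishing} shows that it is null for large $D$. Finally, $z_\zeta^{2s} = -2^j y_\zeta$ with $j = 4s(e+1)-1$. By the choice of $M$, we have $j \le \epsilon D$ for large $D$. \qedhere
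\end{enumerate}
\end{proof}

\subsection{The largest number of slices}

Combining the above results gives the required square tensors.

\begin{prop}
\label{prop:square}
Let $k \ge 1$ and $\epsilon>0$. For every sufficiently large $d$, there is $N_0$ such that
\begin{equation*}
 N \ge N_0 \quad \text{and} \quad 2k\,\nu(N) \ge (1+\epsilon)\,d \qquad \text{imply} \qquad \delta(N,N,N-2k+2) \ge d.
\end{equation*}
\end{prop}

\begin{proof}
Put $D = d-1$ and $l = \lfloor D/(2k) \rfloor$, so that $D < k(2l+2)$. Let $g$ be given by Proposition~\ref{prop:bott}, with $j \le \epsilon D/(4k)$. Smash $g$ with $l$ copies of the classifying map $\RP^D \to X$ of $\zeta$, and compose with the diagonal. This yields a stable map $f$ from $\RP^D$ to $Z_l$ with
\begin{equation*}
 f^* u_l = 2^j (\zeta-1)^{l+1} = \pm 2^{j+l} (\zeta-1).
\end{equation*}
If $d$ is large and $2k\,\nu(N) \ge (1+\epsilon)d$, then $\nu(N) \ge j+l+1$. So $\frac{N}{2}(\zeta-1)$ is the pull-back of $u_l$ by an integer multiple of $f$. By Proposition~\ref{prop:corank}, it has corank at most $k-1$.

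Let $V \to \C^{N'}$ be a bundle map exhibiting this. Choose a large integer $p$ congruent to $N/2$ modulo $2^{d-1}$. By \eqref{KRP}, the bundles $V \oplus \C^{p-N'}$ and $p\zeta$ have the same class. They are isomorphic, because $p$ is large compared with $D$. Adding an identity block, we obtain a bundle map $p\zeta \to \C^p$ whose kernels have complex dimension at most $k-1$. Viewed over $\R$, it is a continuous odd map $S^{d-1} \to \R^{2p \times 2p}$ of rank at least $2p-2k+2$, and $2p \equiv N$ modulo $2^d$.

By Lemma~\ref{lem:linearize}, the conclusion holds for all sufficiently large sizes congruent to $N$ modulo $2^d$. There are finitely many residue classes, so a single $N_0$ serves for all of them.
\end{proof}

We can now state the main theorem, with $\Lambda$ defined by \eqref{Lambda}.

\begin{theo}
\label{theo:main}
Fix integers $a \ge b \ge 0$.
\begin{enumerate}[(i)]
 \item There is a constant $C$ such that, for every $r \ge 1$ and $d > \Lambda(r) + C$, every real $(r+a) \times (r+b) \times d$ tensor has a minimal rank smaller than $r$.
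 \item For every $\epsilon>0$, there is $d_0$, and for every $d \ge d_0$ there is $r_0$, with the following property. If $r \ge r_0$ and $(1+\epsilon)\,d \le \Lambda(r)$, then the real $(r+a) \times (r+b) \times d$ tensors whose minimal ranks are all at least $r$ form a nonempty open set.
\end{enumerate}
\end{theo}

\begin{proof}
Part (i) is Proposition~\ref{prop:upper}. For (ii), let $j$ attain the maximum in \eqref{Lambda}, and put $N = r+j$ and $k = w_j$. There are finitely many possible $k$. So $d_0$ and $r_0$ can be chosen such that Proposition~\ref{prop:square} gives an $N \times N \times d$ tensor whose minimal ranks are at least $N-2k+2$. Bring its slices to size $(r+a) \times (r+b)$ by deleting rows and columns or appending zero ones. By Lemma~\ref{lem:resize}, the minimal ranks of the result are at least
\begin{equation*}
 N - 2k + 2 - \max\{j-a,0\} - \max\{j-b,0\} \ = \ r + \min\{j,\,b,\,a+b-j\} - 2(k-1) \ \ge \ r . \qedhere
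\end{equation*}
\end{proof}

For square slices, this takes the following form, of which \eqref{intro-square} is the case $t=0$.

\begin{corol}
\label{cor:square}
Fix integers $c \ge 0$ and $t$ with $|t| \le c$, and put $w \triangleq \lfloor (c-|t|)/2 \rfloor + 1$. Let $\epsilon>0$. For all large $v$, and all odd $q$ which are large enough in terms of $v$, the size $n = 2^v q + t$ satisfies
\begin{equation*}
 (1-\epsilon)\, 2wv \ \le \ \delta(n,n,n-c) \ \le \ 2wv + C,
\end{equation*}
where $C$ depends only on $c$.
\end{corol}

\begin{proof}
Take $a=b=c$ and $r=n-c$. Then $2^v q = r+j$ with $j = c-t$, and $w_j = w$. For large $v$, the other integers in \eqref{Lambda} have bounded valuation, so $\Lambda(r) = 2wv$. Apply Theorem~\ref{theo:main}, with $\epsilon/2$ in place of $\epsilon$ and $d = \lfloor 2wv/(1+\epsilon/2) \rfloor$.
\end{proof}

Table~\ref{tab:w} lists the first values of $w$. The entries equal to $1$ are attained by resizing Hurwitz--Radon families. The larger ones come from the construction of this section.

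\begin{table}[h]
\centering
\def\arraystretch{1.25}
\begin{tabular}{c|ccccccc}
\hline
 & $c=0$ & $c=1$ & $c=2$ & $c=3$ & $c=4$ & $c=5$ & $c=6$ \\
\hline
$t=0$     & 1  & 1  & 2 & 2 & 3 & 3 & 4 \\
$t=\pm1$  & -- & 1  & 1 & 2 & 2 & 3 & 3 \\
$t=\pm2$  & -- & -- & 1 & 1 & 2 & 2 & 3 \\
\hline
\end{tabular}
\caption{Asymptotic ratio of $\delta(n,n,n-c)$ to $\HR(2^v)$ for $n = 2^v q + t$, under the assumptions of Corollary~\ref{cor:square}.}
\label{tab:w}
\end{table}

\section{A tensor may have no best approximate block-term decomposition}
\label{sec:ill-posed}

We endow $\R^{m \times n \times d}$ with the Frobenius norm and ask whether
\begin{equation}
\label{best-app}
 \inf_{T' \in \cB_{s_1,\ldots,s_d}} \| T - T' \|
\end{equation}
is attained. Throughout this section, we assume that
\begin{equation}
\label{hyp}
 1 \le s < n \le m, \qquad d \ge (m-s)(n-s)+2, \qquad s_1 \ge \dots \ge s_{d-1} = s_d = s.
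\end{equation}

\subsection{Closure of the set of block-term decompositions}

The following lemma extends to arbitrary rank an argument used for rank one in \cite[Proposition~3.2]{BER}.

\begin{lem}
\label{lem:closure}
Under \eqref{hyp}, the closure of $\cB_{s_1,\ldots,s_d}$ is the complement of $\cC_{s+1}$.
\end{lem}

\begin{proof}
That complement is closed and contains $\cB_{s_1,\ldots,s_d}$. So it suffices to approximate any $T \notin \cC_{s+1}$ by tensors of $\cB_{s,\ldots,s}$. If $d \ge mn$, a general tensor maps $\R^d$ onto $\R^{m \times n}$, and thus lies in $\cB_{1,\ldots,1}$. Assume then that $d<mn$.

Choose $x \ne 0$ with $\rank T(x) \le s$. After a small perturbation, $T(x)$ has rank exactly $s$. Next perturb $T$ on $x^\perp$, so that the induced map $x^\perp \to \Hom(\ker T(x), \coker T(x))$ is onto. This is possible because $d-1 \ge (m-s)(n-s)$. Now $T$ is transverse at $x$ to the manifold of matrices of rank $s$. By the implicit function theorem, every nearby tensor also has a real transverse point of rank $s$.

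The complex projective variety of matrices of rank at most $s$ is irreducible and lies in no hyperplane. Its general section by a $\mathbb{P}^{d-1}$ has dimension $d-1-(m-s)(n-s) \ge 1$. Such a section is irreducible and spans that $\mathbb{P}^{d-1}$ \cite[Proposition~18.10]{Harris}. For a general real $T'$ near $T$, the section has a smooth real point, so its real points are Zariski dense in it. They therefore span $\R^d$, which means that $T' \in \cB_{s,\ldots,s}$.
\end{proof}

\subsection{Ill-posedness over a positive-volume set}

\begin{theo}
\label{theo:btd}
Under \eqref{hyp}, the infimum \eqref{best-app} is not attained for any $T \in \cC_{s+1}$, whereas almost every other tensor belongs to $\cB_{s_1,\ldots,s_d}$. Consequently, the tensors having no best approximation form a set of positive volume if and only if $d \le \delta(m,n,s+1)$.
\end{theo}

\begin{proof}
Suppose that $T \in \cC_{s+1}$ has a best approximation $T'$. By Lemma~\ref{lem:closure}, $T'$ is also a nearest point to $T$ in the complement of $\cC_{s+1}$. Let $x$ be a unit vector with $\rank T'(x) \le s$, and put $U \triangleq T'-T$. The tensor $T'' \triangleq T + U(x) \otimes x$ satisfies $T''(x) = T'(x)$, so it lies outside $\cC_{s+1}$. Hence
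\begin{equation*}
 \|U\| \le \|T''-T\| = \|U(x)\|,
\end{equation*}
which forces $U$ to vanish on $x^\perp$. Since $s_{d-1} = s_d = s$, there are two linearly independent choices of $x$, and their orthogonal hyperplanes span $\R^d$. Thus $T' = T$, contradicting $T \in \cC_{s+1}$.

The set $\cB_{s_1,\ldots,s_d}$ is semialgebraic, so it differs from its closure by a null set. This gives the second assertion. The last one follows because $\cC_{s+1}$ is open.
\end{proof}

For $m=n$, $s=n-1$ and $d \ge 3$, the criterion reads $d \le \HR(n)$, by \cite{ALP}. This continues the theorem of Goulart and Comon, where $d=2$ and $n$ is even. For lower block ranks, Theorems~\ref{theo:main} and \ref{theo:btd} locate the transition asymptotically.

\begin{corol}
Fix $a \ge b \ge 0$ and $\epsilon>0$. For $r \ge 2$, consider the approximation of real $(r+a) \times (r+b) \times d$ tensors in $\cB_{r-1,\ldots,r-1}$.
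\begin{enumerate}[(i)]
 \item If $d > \Lambda(r) + C$, for a constant $C$ depending only on $a$ and $b$, then almost every tensor has a best approximation.
 \item If $d$ is large enough, $r$ is large enough in terms of $d$, and $(1+\epsilon)\,d \le \Lambda(r)$, then no tensor of a certain nonempty open set has a best approximation.
\end{enumerate}
\end{corol}

\begin{proof}
Take $s=r-1$. Enlarging $C$ and $d_0$ if necessary, we have $d \ge (a+1)(b+1)+2$ in both cases, so that \eqref{hyp} holds.
\end{proof}

\section{Conclusion}

We have studied how many slices a real tensor can have when all its minimal ranks stay within a fixed distance of the dimensions of its slices. To leading order, and for slices which are large enough in terms of their number, the answer is a weighted maximum of the Hurwitz--Radon numbers of nearby sizes. The weight grows by one for every two units of corank. The same quantity gives the threshold at which approximation by $d$ blocks of equal rank and bounded corank ceases to be ill-posed on a set of positive volume.

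Two questions remain open. The first is the size of the error in the lower bound, which the nilpotence theorem only shows to be sublinear. The second is whether $q$ must really be large in \eqref{intro-square}. An explicit family of matrices of order $2^v$ and corank at most two, with about $4v$ slices, would be of particular interest.

\appendix

\section{An Euler characteristic on the isotropic Grassmannian}
\label{sec:chi}

We prove the last equality of \eqref{chi}. Recall that $m-n = a-b$ and $b = 2k-1$. Below, $\doteq$ denotes equality up to a nonzero rational factor depending only on $a$ and $b$, and $\Delta$ is the Vandermonde determinant.

The manifold $\Omega$ is the transverse zero locus of a section of $\Sym^2 S^*$ on the Grassmannian $\Gr(k,n)$. By the Koszul resolution, the number sought is the Euler characteristic on $\Gr(k,n)$ of the class
\begin{equation*}
 f(z) \triangleq \prod_i (1+z_i)^m z_i^{-a-2} \ \prod_{i \le j} (1-z_i z_j),
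\end{equation*}
where $z_1,\ldots,z_k$ are the $K$-theoretic Chern roots of $S$. For a torus element $(t_1,\ldots,t_n)$, the fixed point formula \cite{AB68} gives the character
\begin{equation*}
 \sum_{|J|=k} \frac{f(t_J)}{\prod_{i \in J, \, j \notin J} (1-t_i/t_j)}
 = \frac{(-1)^k}{k!} \oint f(z) \prod_{i \ne j} \Big( 1 - \frac{z_i}{z_j} \Big) \prod_i \frac{dz_i}{2\pi \mathrm{i} \, z_i \prod_j (1 - z_i/t_j)},
\end{equation*}
where the contours surround the $t_j$ but not $0$. Letting all $t_j$ tend to $1$, we obtain
\begin{equation*}
 \chi \doteq \operatorname*{Res}_{z_1=\dots=z_k=1} \ f(z) \, \Delta(z)^2 \prod_i \frac{dz_i}{z_i^k (1-z_i)^n}.
\end{equation*}

Substitute $z_i = (1-u_i)/(1+u_i)$. Then $(1-z_i)/(1+z_i) = u_i$ and $1+z_i = 2/(1+u_i)$, while
\begin{equation*}
 z_i - z_j = \frac{-2(u_i-u_j)}{(1+u_i)(1+u_j)}, \qquad 1 - z_i z_j = \frac{2(u_i+u_j)}{(1+u_i)(1+u_j)}.
\end{equation*}
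The total exponent of $1+u_i$ is $(n-m) + (k+a+2) - 2 - 2(k-1) - (k+1) = 0$. That of $1-u_i$ is $-(k+a+2)$. Moreover, $\Delta(u) \prod_{i \le j} (u_i+u_j) = 2^k \Delta(u^2) \prod_i u_i$. Writing $[\,\cdot\,]$ for the extraction of a coefficient, we get
\begin{equation*}
 \chi \doteq [u_1^{n-2} \cdots u_k^{n-2}] \ \Delta(u) \, \Delta(u^2) \prod_i (1-u_i)^{-k-a-2}.
\end{equation*}
Expand $\Delta(u)$ as a determinant in the powers of $1-u$, and $\Delta(u^2)$ as a determinant in the powers of $u^2$. After reordering rows and columns, this gives
\begin{equation*}
 \chi \doteq \det \Big( [u^{\,r-1+2j}] \, (1-u)^{-a-3-i} \Big)_{0 \le i,j < k}
 = \det \left( \binom{r+2j+a+1+i}{a+2+i} \right)_{0 \le i,j < k}.
\end{equation*}
Take the factor $\prod_{l=0}^{a+1} (r+2j+l)$ out of column $j$, and the factor $1/(a+2+i)!$ out of row $i$. The remaining entry is a monic polynomial of degree $i$, the same in every column, evaluated at $r+2j$. The remaining determinant is therefore the Vandermonde determinant of $r, r+2, \ldots, r+2k-2$, which is nonzero and independent of $r$. Hence $\chi \doteq \Pi(r)$.

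\end{document}
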